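# Minimal sets of covariates for the estimation of a treatment effect: a proof without ancestral graphs

Claude

*Autonomous unpublished manuscript*

Running headline: A direct proof of covariate minimality

**Abstract**

When a treatment is unconfounded given a set of covariates, that set can be reduced in two steps. One retains the covariates that predict the treatment, and then those among them that predict the outcome, or one proceeds in the opposite order. De Luna, Richardson, and Waernbaum (2008) proved that the result is a minimal set for unconfoundedness under a graphical condition that allows unobserved variables. Their proof rests on the marginalization theorem for ancestral graphs. We give a short proof that stays in the original graph and works from the definition of d-separation. One observation on joining two paths is used twice: applied to a discarded covariate it determines the set retained in the first step, and applied to the outcome it yields minimality. No assumption is added, and no theory of ancestral graphs, inducing paths or moral graphs is required.

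Key words: Covariate selection, d-separation, faithfulness, Markov blanket, unconfoundedness.

## 1 Introduction

In an observational study, a treatment effect is usually estimated by controlling for covariates given which the treatment is independent of the potential outcomes. Non-parametric estimators can suffer when there are many such covariates, so one would like a controlling set with nothing to spare. De Luna, Richardson, and Waernbaum (2008), DRW in the sequel, construct such sets by two successive reductions. Their main result (Propositions 10 and 11) is that no proper subset of a set so constructed makes the treatment unconfounded. To prove it, they transform the underlying directed acyclic graph into an ancestral graph without the unobserved variables, and replace d-separation by m-separation. The remaining steps are brief, but only because Richardson and Spirtes (2002, Thm 4.18) have shown, through the theory of inducing paths, that this transformation preserves separation.

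Several other results are close to this one. The journal version (de Luna, Waernbaum, and Richardson, 2011) argues by weak transitivity and, as noted by Guo, Lundborg, and Zhao (2022), excludes only the removal of one covariate at a time. The latter authors (Thm 2) exclude all proper subsets, but for the set reached by alternating the two reductions until nothing changes. Minimal separators in a known graph were studied by Tian, Paz, and Pearl (1998) and van der Zander and Liśkiewicz (2020). Closest to the present work, Cohen and Parmentier (2019, Thm 3) show that two reductions suffice when the starting set consists of ancestors of the variables to be separated. Their argument uses a rerouting lemma and a graphical characterization of Markov blankets. DRW do not assume that all covariates are such ancestors, so one would still have to prove that the first reduction retains only ancestors.

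In this paper we obtain both this fact and minimality from a single observation: under the condition of DRW, a set that separates a variable from the treatment also separates it from the covariates that are inseparable from the treatment. The observation itself is not new. It is a case of Lemma 4 in Cohen and Parmentier (2019), and is related to weak transitivity (Pearl, 1988) and to Lemma 2 in Claassen and Heskes (2011). We prove it from the definition by joining two paths where they first meet, a familiar device (see, e.g., Spirtes, Glymour, and Scheines, 2000). Our contribution is to apply it to the *discarded covariates* as well as to the outcome. This makes it unnecessary to marginalize the graph, or to describe the paths that make two variables inseparable.

Section 2 sets out the model and the reduced sets. Section 3 states the results on minimality and identification, and Section 4 compares the proofs. The graphical argument, which consists of two short lemmas, appears in full in the appendix.

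## 2 Assumptions and reduced sets of covariates

### 2.1 Potential outcomes and conditional independence

Let $T$ be a binary treatment, $Y_0$ and $Y_1$ the potential outcomes, and $\mathbf{X}$ a finite set of covariates. Throughout, $Y$ stands for any one of $Y_0$, $Y_1$ and the pair $(Y_0,Y_1)$, the pair being regarded as a single variable. It never denotes the observed response. Unconfoundedness is the assumption

(H.1) $Y \perp\!\!\!\perp T \mid \mathbf{X}$.

Besides its symmetry, we use one general property of conditional independence (Dawid, 1979, Lemmas 4.2 and 4.3):

$$
\mathbf{A} \perp\!\!\!\perp (\mathbf{B},\mathbf{D}) \mid \mathbf{C}
\quad\Longleftrightarrow\quad
\mathbf{A} \perp\!\!\!\perp \mathbf{D} \mid \mathbf{C}
\ \text{ and }\
\mathbf{A} \perp\!\!\!\perp \mathbf{B} \mid (\mathbf{C},\mathbf{D}). \tag{1}
$$

Independence from the empty set holds by convention.

### 2.2 Preliminary results

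For $\mathbf{S} \subseteq \mathbf{C} \subseteq \mathbf{X}$ and $A \in \{T,Y\}$, call $\mathbf{S}$ a *blanket of $A$ in $\mathbf{C}$* if $A \perp\!\!\!\perp \mathbf{C}\setminus\mathbf{S} \mid \mathbf{S}$. The sets studied by DRW are the following, where "smallest" refers to cardinality:

- $\mathbf{X}_T$ is a smallest blanket of $T$ in $\mathbf{X}$, and $\mathbf{Q}$ is a smallest blanket of $Y$ in $\mathbf{X}_T$;
- $\mathbf{X}_Y$ is a smallest blanket of $Y$ in $\mathbf{X}$, and $\mathbf{Z}$ is a smallest blanket of $T$ in $\mathbf{X}_Y$.

When $Y=Y_j$, the sets $\mathbf{Q}$, $\mathbf{X}_Y$ and $\mathbf{Z}$ are written $\mathbf{Q}_j$, $\mathbf{X}_j$ and $\mathbf{Z}_j$. Uniqueness is not presupposed, and the results hold for any choice. The reductions preserve unconfoundedness, by the same short argument as in DRW.

**Proposition 1** *Under (H.1), $Y$ and $T$ are independent given each of $\mathbf{X}_T$, $\mathbf{Q}$, $\mathbf{X}_Y$ and $\mathbf{Z}$.*

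**Proof.** Suppose that $Y \perp\!\!\!\perp T \mid \mathbf{C}$ and that $\mathbf{S}$ is a blanket of $T$ in $\mathbf{C}$. By (1), $T \perp\!\!\!\perp (Y,\mathbf{C}\setminus\mathbf{S}) \mid \mathbf{S}$, and hence $T \perp\!\!\!\perp Y \mid \mathbf{S}$. By symmetry the same holds for a blanket of $Y$. Each of the four sets is reached from $\mathbf{X}$ by one or two such steps. ■

## 3 Minimality and identification of the reduced sets

**Definition 2** *A set $\mathbf{C}\subseteq\mathbf{X}$ is a minimal conditioning set for $Y$ and $T$ if $Y \perp\!\!\!\perp T \mid \mathbf{S}$ holds for $\mathbf{S}=\mathbf{C}$ and fails for every proper subset $\mathbf{S}$ of $\mathbf{C}$.*

### 3.1 Graphs and faithfulness

Let $\mathcal{G}$ be a directed acyclic graph (DAG) whose vertices are $Y$, $T$, the covariates $\mathbf{X}$ and unobserved variables $\mathbf{U}$. A *path* is a sequence of distinct vertices, each joined to the next by an edge. It is *directed* if all its edges point forward. A vertex is an *ancestor* of a set if it belongs to the set or has a directed path into it. An interior vertex of a path is a *collider* if both of its edges on the path point into it, and a *noncollider* otherwise.

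A path with endpoints outside $\mathbf{S}$ is *open* (d-connecting) given $\mathbf{S}$ if its noncolliders lie outside $\mathbf{S}$ and its colliders are ancestors of $\mathbf{S}$. For disjoint sets, $\mathbf{S}$ *d-separates* $\mathbf{A}$ from $\mathbf{B}$ if no path from a vertex of $\mathbf{A}$ to a vertex of $\mathbf{B}$ is open given $\mathbf{S}$. A distribution is *faithful* to $\mathcal{G}$ if $\mathbf{A} \perp\!\!\!\perp \mathbf{B} \mid \mathbf{S}$ holds exactly when $\mathbf{S}$ d-separates $\mathbf{A}$ from $\mathbf{B}$.

Finally, a covariate $R$ is *inseparable* from $A\in\{T,Y\}$ if no subset of $\mathbf{X}\setminus\{R\}$ d-separates it from $A$. Because of the unobserved variables, such a covariate need not be adjacent to $A$.

**Example 3** *Let $\mathbf{X}=\{X_1,X_2\}$, with edges $Y \leftarrow X_1 \to X_2 \to T$ and $X_2 \leftarrow U \to T$. Then $X_1$ is inseparable from $T$: the path $X_1 \to X_2 \to T$ is open given $\emptyset$, and $X_1 \to X_2 \leftarrow U \to T$ is open given $\{X_2\}$. For a faithful distribution, $\mathbf{X}_T=\{X_1,X_2\}$ and $\mathbf{Q}=\{X_1\}$.*

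### 3.2 Results on minimality

The graphical condition of DRW has three parts.

(H.2) The distribution of $(Y,T,\mathbf{X},\mathbf{U})$ is faithful to a DAG $\mathcal{G}$.

(H.3) Every covariate inseparable from $T$ is an ancestor of $T$ in $\mathcal{G}$.

(H.4) Every covariate inseparable from $Y$ is an ancestor of $Y$ in $\mathcal{G}$.

The graph may depend on which of the three choices of $Y$ is made.

**Proposition 4** *Under (H.1), (H.2) and (H.3), $\mathbf{Q}$ is a minimal conditioning set for $Y$ and $T$.*

**Proposition 5** *Under (H.1), (H.2) and (H.4), $\mathbf{Z}$ is a minimal conditioning set for $Y$ and $T$.*

Both are proved in Appendix A.

These statements contain Propositions 10 and 11 of DRW. For $Y=Y_j$, (H.1) is their (A.1) or (A.3), and (H.2–H.4) is their (A.6). For $Y=(Y_0,Y_1)$, (H.1) is their (A.[1&3]), and (H.2–H.4) is their (A.7). Their positivity assumptions (A.2), (A.4) and (A.5) are not needed.

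For the pair, DRW impose (A.[1&3]) when showing that $\mathbf{Q}$ and $\mathbf{Z}$ preserve unconfoundedness, and leave it implicit in their statements on minimality. It cannot be omitted. For instance, let $T$ be a fair coin, let $(Y_0,Y_1)$ given $T$ be bivariate normal with standard margins and correlation $T/2$, and let $\mathbf{X}$ be a single covariate independent of everything else. All their other assumptions hold, yet no subset of $\mathbf{X}$ makes the pair independent of $T$. Our proof uses (H.1) only through Proposition 1, and excludes proper subsets without it.

### 3.3 Identification

The set $\mathbf{X}_T$ is defined through observed variables, and so is $\mathbf{Z}_j$ once $\mathbf{X}_j$ is known. The sets $\mathbf{Q}_j$ and $\mathbf{X}_j$ involve $Y_j$, which is seen only when $T=j$. DRW (Propositions 13 and 14) show that this treatment group determines them. We include a proof for completeness, although the results on minimality do not depend on it.

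**Proposition 6** *Let $Y=Y_j$ satisfy (H.1), and let $(Y_j,T,\mathbf{X})$ have a positive density with respect to a product of $\sigma$-finite measures, one for each variable. For $\mathbf{C}=\mathbf{X}_T$ or $\mathbf{C}=\mathbf{X}$, there is a unique minimal $\mathbf{S}\subseteq\mathbf{C}$ such that*

$$
Y_j \perp\!\!\!\perp \mathbf{C}\setminus\mathbf{S} \mid \mathbf{S},\, T=j. \tag{2}
$$

*It is $\mathbf{Q}_j$ in the first case and $\mathbf{X}_j$ in the second.*

**Proof.** By (H.1) and Proposition 1, $p(y_j\mid\mathbf{c})=p(y_j\mid\mathbf{c},T=j)$ almost everywhere. Call this function $f$. By positivity, (2) says that $f$ is almost everywhere a function of $y_j$ and the coordinates in $\mathbf{S}$. This is also what it means for $\mathbf{S}$ to be a blanket of $Y_j$ in $\mathbf{C}$.

Suppose that $\mathbf{S}$ and $\mathbf{S}'$ both have this property, so that $f=g(y_j,\mathbf{s})=h(y_j,\mathbf{s}')$ almost everywhere. By Fubini's theorem we may fix the coordinates outside $\mathbf{S}$ so that $g=h$ for almost all $(y_j,\mathbf{s})$. Hence $\mathbf{S}\cap\mathbf{S}'$ has the property too. The blankets therefore have a least member under inclusion, which is both the only minimal one and the only one of smallest cardinality. ■

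## 4 Discussion

The plan of the proof is that of DRW: describe $\mathbf{X}_T$ graphically, and then prolong an open path from the outcome until it reaches the treatment. The difference lies in what the two steps require. DRW make the inseparable covariates into parents of $T$ in a second graph, and must then know that the two graphs encode the same separations. Here Lemma 7 prolongs the path in the original graph, and the description of $\mathbf{X}_T$ in Lemma 8 follows from that same lemma. Thus the graph transformation, the second separation criterion and the marginalization theorem are all removed, and no other graphical theorem is cited in their place. The route through Cohen and Parmentier (2019, Thm 3) would need a result such as Lemma 8 in addition to their theory, whereas Lemmas 7 and 8 already give the conclusion.

The proof also shows that every subset of $\mathbf{X}_T$ that makes the treatment unconfounded is a blanket of $Y$ in $\mathbf{X}_T$. Hence $\mathbf{Q}$ has the smallest cardinality among these subsets, and the same holds for $\mathbf{Z}$ within $\mathbf{X}_Y$. As in DRW, nothing is claimed about the cardinality of controlling sets elsewhere in $\mathbf{X}$.

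## A Joining two open paths

### A.1 Preliminaries

Assume (H.2) and (H.3). By (H.2), conditional independence and d-separation are interchangeable. Let $\mathbf{N}$ be the set of covariates inseparable from $T$. By (H.3), each of them is an ancestor of $T$.

### A.2 Proof of Propositions 4 and 5

**Lemma 7** *Let $\mathbf{S}\subseteq\mathbf{X}$, and let $W$ be a vertex outside $\mathbf{S}\cup\mathbf{N}\cup\{T\}$. If $W \perp\!\!\!\perp T \mid \mathbf{S}$, then $W \perp\!\!\!\perp (T,\mathbf{N}\setminus\mathbf{S}) \mid \mathbf{S}$.*

**Proof.** In this proof "open" means open given $\mathbf{S}$. If the conclusion fails, there is an open path $\pi$ from $W$ to some $R\in\mathbf{N}\setminus\mathbf{S}$. Choose an open path $\sigma$ from $R$ to $T$ as follows. If $R$ is an ancestor of $\mathbf{S}$, take any open path; one exists because $R$ is inseparable from $T$. Otherwise take a directed path; it exists by (H.3), and is open because it cannot meet $\mathbf{S}$.

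Follow $\pi$ from $W$ to its first vertex $V$ on $\sigma$, and then follow $\sigma$ to $T$. This gives a path $\tau$. Each interior vertex of $\tau$ other than $V$ keeps its two edges from $\pi$ or from $\sigma$. So only $V$ needs checking, and only if it is interior to $\tau$.

- If $V\in\mathbf{S}$, then $V$ is interior to both $\pi$ and $\sigma$. It is a collider on both, and hence on $\tau$.
- If $V$ is a collider on $\tau$, then $\sigma$ is not directed, so $R$ is an ancestor of $\mathbf{S}$. Also, $\pi$ enters $V$ by a forward edge. Continuing along $\pi$ for as long as its edges point forward, we stop at a collider of $\pi$ or at $R$. Either is an ancestor of $\mathbf{S}$, and therefore so is $V$.

Thus $\tau$ is open, which contradicts $W \perp\!\!\!\perp T \mid \mathbf{S}$. ■

**Lemma 8** $\mathbf{X}_T=\mathbf{N}$.

**Proof.** A blanket of $T$ in $\mathbf{X}$ separates $T$ from every covariate outside it, and so contains $\mathbf{N}$. It is therefore enough to show that $\mathbf{N}$ is a blanket.

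If it is not, take a shortest path from $T$ to $\mathbf{X}\setminus\mathbf{N}$ that is open given $\mathbf{N}$, and let $W$ be its last vertex. No noncollider of this path is in $\mathbf{N}$, since it is open, or in $\mathbf{X}\setminus\mathbf{N}$, since it is shortest. Its colliders are ancestors of $\mathbf{N}$. Hence it is open given $\mathbf{S}\cup\mathbf{N}$ for every $\mathbf{S}\subseteq\mathbf{X}\setminus\{W\}$.

But $W\notin\mathbf{N}$, so $W \perp\!\!\!\perp T \mid \mathbf{S}$ for some such $\mathbf{S}$. Lemma 7 and (1) then give $W \perp\!\!\!\perp T \mid \mathbf{S}\cup\mathbf{N}$, a contradiction. ■

**Proof of Proposition 4.** Proposition 1 gives $Y \perp\!\!\!\perp T \mid \mathbf{Q}$. Let $\mathbf{S}\subseteq\mathbf{X}_T$ satisfy $Y \perp\!\!\!\perp T \mid \mathbf{S}$. Lemma 7 with $W=Y$, together with Lemma 8, gives $Y \perp\!\!\!\perp \mathbf{X}_T\setminus\mathbf{S} \mid \mathbf{S}$. Thus $\mathbf{S}$ is a blanket of $Y$ in $\mathbf{X}_T$, so $|\mathbf{S}|\ge|\mathbf{Q}|$, and $\mathbf{S}$ is not a proper subset of $\mathbf{Q}$. ■

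**Proof of Proposition 5.** The argument above never uses that $T$ is binary or that it is the treatment. Interchanging $T$ and $Y$ leaves (H.1) and (H.2) unchanged, and turns (H.3), $\mathbf{X}_T$ and $\mathbf{Q}$ into (H.4), $\mathbf{X}_Y$ and $\mathbf{Z}$. ■
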